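\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[compress]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Minimum-Variance Contract Design for Lying and Colluding Effort-Averse Sensors in Linear-Quadratic-Gaussian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a central planner that controls, or estimates the state of, a known linear Gaussian plant over a finite horizon using the reports of paid sensors. The sensors privately choose the precision of each measurement at a known convex cost. They can adapt this effort to what they have seen, falsify their reports, and collude. They are risk neutral, and payments may be negative. The problem of making a given deterministic effort schedule and truthful reporting an equilibrium against a given family of coalitions is solved exactly. Any mechanism that does so with finite second moments, however nonlinear or randomized, can be replaced by a linear controller, a secret Gaussian watermark on the input, and quadratic contracts. The replacement has the same quadratic loss, the same expected payments, and no larger payment covariance. The whole trade-off between the loss and the payment variances is thus given by a semidefinite program. When all sensors act as one, a schedule can be obtained if and only if it is an efficient way of learning the planner's own inputs, and the product of the excess loss and the variance of the total payment has a sharp lower bound. If the inputs can reproduce the effect of the disturbances and the initial state on the measurements, the planner can come arbitrarily close to the total cost it would incur if it owned the sensors. This holds against all coalitions and with no trusted measurement. If the inputs can steer the measurements arbitrarily, honest work can be made a dominant strategy.
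\end{abstract}

\section{Introduction}
Road networks, power grids, and irrigation channels are increasingly operated using measurements that the operator buys rather than takes. Accurate measurements are costly, and the buyer cannot see how much effort went into them. Farokhi, Shames, and Cantoni~\cite{farokhi} showed that a quadratic penalty on the distance between a measurement and the average of all measurements induces the desired effort, while paying no more on average than that effort costs. In their model the variable is static, the reports are genuine, and each sensor acts alone. They point out that collusion is not excluded by their analysis. Indeed, sensors that agree to report one invented number collect the largest possible reward without measuring anything. This matters whenever one vendor owns all the sensors. It raises two questions: which efforts can be bought when no report can be trusted, and what is the best way of buying them?

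Consider a central planner that applies inputs to a linear Gaussian plant in order to minimize a quadratic loss over a finite horizon. Estimation is a special case. The planner commits to a controller and to contracts, which may be arbitrary randomized functions of the reports. The sensors in a coalition pool their measurements and payments, and choose their efforts and reports causally. The main result, Proposition~\ref{prop:main}, states that a linear controller with a secret Gaussian watermark and quadratic contracts is optimal among all such mechanisms. Optimality is simultaneous in the loss, the expected payments, and the covariance of the payments, and it holds for every family of coalitions. The design problem then becomes a semidefinite program. Four further results follow from the same analysis. The effort schedules that can be obtained from the coalition of all sensors are characterized. The minimum of the loss plus the effort cost is shown to be approachable when the disturbances enter through the input channel and the initial state is known, even with one actuator and many sensors. Honest work is made dominant for right-invertible plants. Finally, a sharp bound on the product of the excess loss and the payment variance is derived for the coalition of all sensors. Throughout, the plant and the convex effort costs are known, the sensors are risk neutral, and payments may be negative. The target schedule is deterministic, and the equilibrium is not claimed to be unique.

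Contracts for effort-averse data sources have mostly been studied for static estimation. In~\cite{cai}, quadratic contracts similar to those of~\cite{farokhi} are developed for regression, again with genuine reports. In~\cite{chengupta}, Gaussian measurements may be misreported. Honesty is a Nash equilibrium there, and it is dominant if one agent is known to be honest. Dynamic problems are left as future work. In~\cite{chenkandasamy}, it is proved that no data are collected in any dominant-strategy profile of a marketplace for mean estimation in which data can be fabricated. In~\cite{wu,ichihashi}, incentives are anchored by the state or by a signal that the principal observes. Among dynamic problems, an effort-averse sensor in a linear-quadratic-Gaussian loop is considered in~\cite{dynamicsensors}, where the realized operating cost is used to make the sensor disclose its effort level. In~\cite{jeong}, an agent is paid to choose between two linear controllers, and in~\cite{makumar}, agents are induced to reveal their own dynamic states. In the present paper, by contrast, the planner need not observe anything about the plant, not even its own realized loss, and all the reports may be forged jointly.

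The device that makes this possible comes from control system security. A secret random input, called a watermark, was introduced in~\cite{mosinopoli} to detect replay attacks, and its spectrum is optimized for a given attack model in~\cite{moweerakkody}. In~\cite{satchidanandan}, it is observed that a sensor cannot separate a watermark from the process noise. It is deduced, for several classes of plants, that sensors passing certain asymptotic tests can only add distortion of zero power. Those studies do not model costly effort or payments. In economics, the closest idea is that of Rahman~\cite{rahman}, in which a monitor is made to work by secretly randomizing what it is supposed to see. Neither the watermark nor secret randomization is therefore new. The contribution here is the exact determination of what they can buy in a feedback loop, and of the best mechanism for buying it.

The proofs also draw on classical tools. Incentives are expressed through derivatives of likelihood ratios, as in~\cite{holmstrom}. A general policy is replaced by a Gaussian one with the same second moments, as is done in information design~\cite{sayin,miyashita}. The main difficulty is that local incentive conditions do not in general rule out large deviations, in which shirking and lying are combined and adapted to the data. This is overcome by an exact identity for the pay-off of any deviation, obtained from Gaussian integration by parts~\cite{stein}.

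Section~\ref{sec:problem} sets out the model. The mechanisms are constructed and shown to be optimal in Section~\ref{sec:results}. Two cases are worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} lists the questions that remain.

\section{Problem Formulation} \label{sec:problem}
Consider the plant
\begin{align*}
x_{t+1}=A_tx_t+B_tu_t+d_t,\qquad t=0,\dots,N-1,
\end{align*}
where $(x_0,d_0,\dots,d_{N-1})$ is a linear function of a standard Gaussian vector $w$. No stability assumption is made. There are $n$ sensors and a finite set $\M$ of scalar measurements, listed in order of time. Measurement $j$ is taken at time $t(j)\in\{1,\dots,N\}$ and equals
\begin{align*}
y_j=C_jx_{t(j)}+v_j,\qquad v_j=\chi_j/\sqrt{a_j}.
\end{align*}
The $\chi_j$ are independent standard Gaussian variables, independent of $w$. The effort $a_j\in[\underline{a},\overline{a}]$, with $0<\underline{a}<\overline{a}$, is measured in units of precision. Each measurement belongs to one sensor. The measurements of sensor $i$ form the set $\M_i$, and those of a set $S$ of sensors form $\M_S$. The owner of measurement $j$ privately selects $a_j$, bears the cost $f_j(a_j)$, observes $y_j$, and sends a report $r_j\in\mathbb{R}$ at time $t(j)$.

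\begin{assumption} \label{asm:f}
Each $f_j$ is convex, non-decreasing, and continuously differentiable. The costs and the plant are common knowledge.
\end{assumption}

Write $f(a)=\sum_jf_j(a_j)$. Let $\partial f_j(a_j)$ be the set of all $\lambda$ such that $f_j(a')\geq f_j(a_j)+\lambda(a'-a_j)$ for all $a'\in[\underline{a},\overline{a}]$. At an interior point, this set is $\{f_j'(a_j)\}$.

Stacking the measurements and the inputs $u=(u_0,\dots,u_N)$, whose dimensions may vary with time, gives
\begin{align*}
y=Gu+Dw+v,
\end{align*}
where row $j$ of $G$ involves only the inputs $u_\tau$ with $\tau<t(j)$. The loss of the central planner is
\begin{align*}
J=\E\{\|Hu+H_0w\|^2\}.
\end{align*}

\begin{assumption}
The matrix $H$ has full column rank.
\end{assumption}

This covers the usual quadratic control costs with positive definite input weights. It also covers mean square estimation errors, since an estimate can be regarded as an input that does not act on the plant.

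\begin{definition}[Mechanism]
A mechanism consists of a random seed $\omega$, independent of $(w,\chi)$ and seen only by the planner, and of publicly known measurable rules. These give each input $u_t$ as a function of $\omega$ and the reports up to time $t$, and each payment $p_i\in\mathbb{R}$ as a function of $\omega$ and all the reports.
\end{definition}

Payments are made at the end of the horizon, and the sensors see the inputs only through their measurements. The pay-off of sensor $i$ is $\E\{p_i-\sum_{j\in\M_i}f_j(a_j)\}$. Fix a deterministic target schedule $a^*$. A sensor \emph{complies} if it selects $a_j=a_j^*$ and $r_j=y_j$ for all its measurements. In a \emph{deviation} by a coalition $S$, each $a_j$ with $j\in\M_S$ is a function of the coalition's measurements before time $t(j)$. Each $r_j$ is a function of its measurements up to and including time $t(j)$. Both may also depend on independent private randomization. Deviations are required to have $\E\{\|r-y\|^2\}<\infty$ and to give the coalition an integrable payment.

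\begin{definition}[Implementation] \label{def:impl}
Let $\mathcal{S}$ be a family of subsets of $\{1,\dots,n\}$. A mechanism implements $a^*$ against $\mathcal{S}$ if $u$ and $(p_i)_{i=1}^n$ are square integrable under compliance, and no $S\in\mathcal{S}$ can increase the sum of its members' pay-offs by deviating while the other sensors comply. It is individually rational if every pay-off is non-negative under compliance.
\end{definition}

The family of singletons gives Nash equilibrium. The \emph{grand coalition} $\{1,\dots,n\}$ describes a single vendor. The family of all subsets gives an equilibrium that resists every coalition, with side payments allowed. A sensor that belongs to no $S\in\mathcal{S}$ is trusted. Unless stated otherwise, the loss and the moments of the payments are evaluated under compliance.

\begin{remark}
Adding constants to the payments does not affect incentives. Any implementable schedule can therefore be bought with the expected budget $f(a^*)$, which is the least that individual rationality allows. What distinguishes mechanisms is the loss and the variability of the payments. The latter matters because, as noted in~\cite{farokhi}, the model is only reasonable if a sensor's returns are well described by their expectation.
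\end{remark}

\section{Compensation Based on Watermarked Innovations} \label{sec:results}
Let $R=\diag(1/a_j^*)$ and $\Sigma=DD^\top+R=WW^\top$, with $W$ lower triangular. The planner can causally compute
\begin{align*}
z=r-Gu,\qquad \nu=W^{-1}z.
\end{align*}
Let $\nu_t$ denote the block of $\nu$ belonging to time $t$. Under compliance, $z=Dw+v$, and $\nu$ is a standard Gaussian vector independent of $\omega$. It consists of the normalized innovations of the Kalman filter. Consider the \emph{quadratic mechanism}
\begin{align} \label{eqn:mech}
u=K\nu+e,\qquad p_i=\delta_i+z^\top F^ie-\tfrac12z^\top Q^iz.
\end{align}
Here $K$ is causal, meaning that $u_t$ involves only $\nu_1,\dots,\nu_t$. The matrices $Q^i$ are symmetric, and the seed $e\sim\mathcal{N}(0,\Psi)$ is the watermark. The last term of $p_i$ generalizes the contract of~\cite{farokhi}. The middle term ties the payment to the secret. Define
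\begin{align} \label{eqn:X}
X^i=\E\{(F^ie-Q^iz)u^\top\}=F^i\Psi-Q^iWK^\top.
\end{align}

A superscript $S$ denotes a sum over $i\in S$, as in $Q^S$, $X^S$, and $p^S$. The subscripts $S$ and $-S$ denote restriction to $\M_S$ and to its complement. The $j$-th unit vector is $\iota_j$.

\begin{definition}[Incentive Conditions]
Matrices $(Q^i,X^i)_{i=1}^n$, with $Q^i$ symmetric, satisfy the incentive conditions if, for every $S\in\mathcal{S}$,
\begin{align}
&Q^S_{SS}\succeq0, \label{eqn:c1}\\
&Q^S_{jj}/(2a_j^{*2})\in\partial f_j(a_j^*)&&\text{for all }j\in\M_S, \label{eqn:c2}\\
&(X^SG^\top-Q^S\Sigma)_{jk}=0&&\text{for all }j,k\in\M_S\text{ with }t(k)\leq t(j). \label{eqn:c3}
\end{align}
\end{definition}

It will be seen that these conditions are sufficient for quadratic mechanisms and necessary for all mechanisms. Sufficiency rests on the following identity, which evaluates every adaptive combination of shirking and lying at once.

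\begin{proposition} \label{prop:identity}
Let $s$ and $\xi$ be zero-mean jointly Gaussian vectors indexed by $\M_S$ and independent of $\chi_S$, and let $Q$ be symmetric. An agent observes $\check y_j=s_j+v_j$ for $j\in\M_S$. It selects $a_j$ from the observations before time $t(j)$, and a square-integrable $\check r_j$ from those up to time $t(j)$, possibly with independent private randomization. Suppose that, for $a=a^*$,
\begin{align} \label{eqn:orth}
\E\{(\xi-Q\check y)_j\check y_k\}=0\quad\text{whenever }t(k)\leq t(j).
\end{align}
Then, for every strategy of the agent, with $\mu_j=a_jv_j/a_j^*$,
\begin{align} \label{eqn:identity}
\E\{\check r^\top\xi-\tfrac12\check r^\top Q\check r\}
=\tfrac12\E\{s^\top Qs\}+\sum_j\frac{Q_{jj}}{2a_j^{*2}}\E\{a_j\}
-\tfrac12\E\{(\check r-s-\mu)^\top Q(\check r-s-\mu)\}.
\end{align}
\end{proposition}

\begin{IEEEproof}
By conditioning, the private randomization may be fixed. Write $s$ and $\xi$ as linear functions of a standard Gaussian vector $g$. The joint density of $(g,\check y)$ is proportional to
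\begin{align*}
\exp(-\|g\|^2/2)\prod_k\sqrt{a_k}\exp\big(-a_k(\check y_k-s_k)^2/2\big),
\end{align*}
where each $a_k$ is a function of $\check y$ alone. For fixed $\check y$, the gradient of this density in $g$ integrates to zero. Since $\nabla_gs_k=\E\{gs_k\}$, this gives
\begin{align*}
\E\{g\,|\,\check y\}=\sum_k\E\{gs_k\}\,\E\{a_kv_k\,|\,\check y\}.
\end{align*}
As $\check r_j$ is a function of $\check y$ and $\xi-Qs$ is linear in $g$,
\begin{align*}
\E\{\check r_j(\xi-Qs)_j\}=\sum_k\E\{(\xi-Qs)_js_k\}\,\E\{\check r_ja_kv_k\}.
\end{align*}
If $t(k)\leq t(j)$, then~\eqref{eqn:orth} says that $\E\{(\xi-Qs)_js_k\}=Q_{jk}/a_k^*$. If $t(k)>t(j)$, then $\E\{\check r_ja_kv_k\}=0$, because $\chi_k$ is independent of $(\check r_j,a_k)$. In both cases the $k$-th term equals $Q_{jk}\E\{\check r_j\mu_k\}$. Hence
\begin{align*}
\E\{\check r^\top\xi\}=\E\{\check r^\top Q(s+\mu)\}.
\end{align*}
After completing the square, it remains to evaluate $\frac12\E\{(s+\mu)^\top Q(s+\mu)\}$. Each $\chi_j$ is independent of $s$, of the efforts up to time $t(j)$, and of the other $\chi_k$ up to that time, taken together. Thus $\E\{\mu s^\top\}=0$ and $\E\{\mu\mu^\top\}=\diag(\E\{a_j\}/a_j^{*2})$, which yields~\eqref{eqn:identity}.
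\end{IEEEproof}

\begin{proposition} \label{prop:suff}
A quadratic mechanism implements $a^*$ against $\mathcal{S}$ if its matrices $(Q^i,X^i)_{i=1}^n$ satisfy the incentive conditions.
\end{proposition}

\begin{IEEEproof}
Let $S\in\mathcal{S}$ deviate. The first step is to remove the feedback from the coalition's problem. The other sensors comply, so $z_{-S}=(Dw+v)_{-S}$ whatever $S$ does. Put $\Phi=GKW^{-1}$, and note that $\Phi_{jk}=0$ unless $t(k)<t(j)$. Since $r=(I+\Phi)z+Ge$,
\begin{align*}
\check r:=T^{-1}r_S=z_S+c,\qquad T:=I+\Phi_{SS},\qquad c:=T^{-1}\big(\Phi_{S,-S}\,z_{-S}+(Ge)_S\big).
\end{align*}
Further, $r-y=z-Dw-v$, and so
\begin{align*}
\check y:=y_S+(T^{-1}-I)r_S=s+v_S,\qquad s:=c+(Dw)_S.
\end{align*}
The vectors $c$ and $s$ are linear in the Gaussian vector $(w,v_{-S},e)$, which the coalition cannot influence. Each $\check y_j-y_j$, and each $\check r_j-r_j$, is a linear function of the coalition's reports before time $t(j)$. Every deviation is therefore a strategy of the type in Proposition~\ref{prop:identity}. The vector $\check r=\check y+r_S-y_S$ is square integrable.

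Substituting $z_S=\check r-c$ in~\eqref{eqn:mech} gives
\begin{align*}
p^S=p^0+\check r^\top\xi-\tfrac12\check r^\top Q\check r,\qquad Q=Q^S_{SS},
\end{align*}
where $p^0$ is a function of $(w,v_{-S},e)$ and $\xi$ is linear in that vector. Under compliance, $\check r=\check y=T^{-1}y_S$. Differentiating the two expressions for $p^S$ in $z_S$ then shows that $\xi-Q\check y=(F^Se-Q^Sz)_S$. Also, $y=Gu+z$, so
\begin{align*}
\E\{(F^Se-Q^Sz)y^\top\}=X^SG^\top-Q^S\Sigma.
\end{align*}
Since $T^{-1}$ is causal, \eqref{eqn:c3} implies~\eqref{eqn:orth}.

By Proposition~\ref{prop:identity}, the pay-off of the coalition equals a constant plus
\begin{align} \label{eqn:payoff}
\sum_{j\in\M_S}\E\bigg\{\frac{Q_{jj}}{2a_j^{*2}}a_j-f_j(a_j)\bigg\}-\tfrac12\E\{(\check r-s-\mu)^\top Q(\check r-s-\mu)\}.
\end{align}
By~\eqref{eqn:c2}, the sum is maximized by $a=a^*$. By~\eqref{eqn:c1}, the subtracted term is non-negative. It vanishes under compliance, where $\mu=v_S$ and $\check r=s+v_S$.
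\end{IEEEproof}

Now consider an arbitrary mechanism with square-integrable inputs and payments. Given $\omega$, the vectors $r$, $z$, and $\nu$ determine one another causally. In particular, $u_\tau$ is a function of $(\omega,\nu_1,\dots,\nu_\tau)$. Use the notation $\tilde Q=W^\top QW$ and $\tilde X=W^\top X$. The \emph{moments} $(Q^i,X^i)$ of the mechanism are defined, under compliance, by
\begin{align} \label{eqn:moments}
\tilde Q^i=-\E\{p_i(\nu\nu^\top-I)\},\qquad \tilde X^i_{t\tau}=\E\{p_i\nu_tu_\tau^\top\}\quad\text{for }\tau<t.
\end{align}
These exist because $\nu_t$ is independent of $u_\tau$ for $\tau<t$.

The blocks $\tilde X^i_{t\tau}$ with $\tau\geq t$ do not affect the incentive conditions and may be chosen freely. Indeed, the $(j,k)$ entry of $XG^\top=W^{-\top}\tilde XG^\top$ involves only blocks with $t\geq t(j)$ and $\tau<t(k)$. For a quadratic mechanism, Gaussian integration by parts shows that the matrices in~\eqref{eqn:mech} and~\eqref{eqn:X} satisfy~\eqref{eqn:moments}. The two uses of the notation are thus consistent.

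\begin{proposition} \label{prop:nec}
The moments of any mechanism that implements $a^*$ against $\mathcal{S}$ satisfy the incentive conditions.
\end{proposition}

\begin{IEEEproof}
Fix $S\in\mathcal{S}$. The payment $p^S$ is a fixed function of $(\omega,z)$, and a deviation changes only the law of $z$ given $\omega$. Let $\phi$ be the density of $\mathcal{N}(0,\Sigma)$. Each deviation below has a small parameter $\theta$, and a likelihood ratio with respect to compliance that is differentiable in mean square at $\theta=0$. As $p^S$ is square integrable, its expectation under the deviation exists. Its derivative is obtained by differentiating the likelihood ratio.

First, let $q$ be supported on $\M_S$. Let the coalition add $\sqrt{\theta}q$ times a private standard Gaussian variable to its reports, with $\theta\geq0$. Then $z\sim\mathcal{N}(0,\Sigma+\theta qq^\top)$, independently of $\omega$. The derivative of the expected payment is
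\begin{align*}
\tfrac12\E\big\{p^S\big((q^\top\Sigma^{-1}z)^2-q^\top\Sigma^{-1}q\big)\big\}=-\tfrac12q^\top Q^Sq.
\end{align*}
It cannot be positive, which proves~\eqref{eqn:c1}.

Second, let the coalition report truthfully but set $1/a_j=1/a_j^*+\theta$. The same calculation with $q=\iota_j$ shows that the derivative of the expected payment with respect to $a_j$ is $\lambda=Q^S_{jj}/(2a_j^{*2})$. Optimality of $a_j^*$ gives $(\lambda-f_j'(a_j^*))(a_j-a_j^*)\leq0$ for all feasible $a_j$. With convexity, this proves~\eqref{eqn:c2}.

Third, take $j,k\in\M_S$ with $t(k)\leq t(j)$, and let $h(x)=\beta\tanh(x/\beta)$ with $\beta>0$. For $|\theta|<1$, let the coalition comply, except that $r_j$ is the unique solution of $r_j-\theta h(r_k)=y_j$. Then
\begin{align*}
z-\theta h(r_k)\iota_j=Dw+v.
\end{align*}
Given $\omega$, the report $r_k$ equals $z_k$ plus a function of the entries of $z$ before time $t(k)$. A change of variable in the single coordinate $z_j$ shows that $z$ has the conditional density
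\begin{align*}
\phi\big(z-\theta h(r_k)\iota_j\big)\big(1-\theta h'(r_k)1_{j=k}\big).
\end{align*}
Because $h$ and $h'$ are bounded, the likelihood ratio is differentiable in mean square. Both signs of $\theta$ are allowed, so
\begin{align*}
\E\big\{p^S\big((\Sigma^{-1}z)_jh(y_k)-h'(y_k)1_{j=k}\big)\big\}=0.
\end{align*}
The variable $(\Sigma^{-1}z)_j=(W^{-\top}\nu)_j$ involves only $\nu_t$ with $t\geq t(j)$, and is thus independent of $(Gu)_k$. Hence $(\Sigma^{-1}z)_jy_k$ is square integrable. Dominated convergence as $\beta\to\infty$ gives
\begin{align} \label{eqn:foc}
\E\big\{p^S\big((\Sigma^{-1}z)_jy_k-1_{j=k}\big)\big\}=0.
\end{align}
Substituting $y=Gu+W\nu$ and using~\eqref{eqn:moments} turns~\eqref{eqn:foc} into~\eqref{eqn:c3}.
\end{IEEEproof}

The main result can now be proved. For matrices $K$, $U$, $Q^i$, and $X^i$, define
\begin{align*}
\zeta_t&=(\nu_1,\dots,\nu_{t-1},u_0,\dots,u_{t-1}),\qquad
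\Omega=\begin{bmatrix}I&K^\top\\K&U\end{bmatrix},\\
Y^i_t&=\big[\,-\tilde Q^i_{t1}\ \cdots\ -\tilde Q^i_{t,t-1}\ \ \tilde X^i_{t0}\ \cdots\ \tilde X^i_{t,t-1}\,\big].
\end{align*}
The rows of $\Omega$ are indexed by the entries of $(\nu,u)$. Let $\Omega_t$ be its principal submatrix corresponding to $\zeta_t$, and let $\Omega_t^\dagger$ be the pseudo-inverse of $\Omega_t$.

\begin{proposition}[Optimality of Quadratic Mechanisms] \label{prop:main}
In the model of Section~\ref{sec:problem}, let any mechanism implement $a^*$ against $\mathcal{S}$. Then some quadratic mechanism implements $a^*$ against $\mathcal{S}$ with the same loss, the same expected payments, and a covariance matrix of $(p_1,\dots,p_n)$ that is no larger in the positive semidefinite order. It is given by
\begin{align} \label{eqn:optimal}
u=K\nu+e,\quad e\sim\mathcal{N}(0,U-KK^\top),\quad
p_i=\delta_i+\sum_{t=1}^N\big(\nu_t^\top Y^i_t\Omega_t^\dagger\zeta_t-\tfrac12\nu_t^\top\tilde Q^i_{tt}\nu_t\big),
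\end{align}
where $K=\E\{u\nu^\top\}$, $U=\E\{uu^\top\}$, and $(Q^i,X^i)$ are computed from the original mechanism, and the $\delta_i$ are suitable constants.
\end{proposition}

\begin{IEEEproof}
In the original mechanism, $u_\tau$ is independent of $\nu_t$ for $t>\tau$, so $K$ is causal. The matrix $\Omega$ is the second moment of $(\nu,u)$, so $U\succeq KK^\top$. Thus~\eqref{eqn:optimal} is well defined, is of the form~\eqref{eqn:mech}, and has the same $\Omega$. In either mechanism, $w-\E\{w|\nu\}$ is independent of $(\omega,\nu)$. This gives $\E\{uw^\top\}=KW^{-1}D$, and both losses equal
\begin{align} \label{eqn:loss}
J(K,U)=\tr(HUH^\top)+2\tr(HKW^{-1}DH_0^\top)+\tr(H_0H_0^\top).
\end{align}

In either mechanism, $\nu_t$ is standard Gaussian and independent of $(\omega,\nu_1,\dots,\nu_{t-1})$, which determines $\zeta_t$. Consider the $2N$ random matrices $\nu_t\zeta_t^\top$ and $\nu_t\nu_t^\top-I$. Their entries are square integrable with zero mean, and entries of different matrices are orthogonal. The Gram matrix of all these entries depends only on $\Omega$. It is therefore the same in the two mechanisms.

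In the original mechanism, \eqref{eqn:moments} is equivalent to
\begin{align} \label{eqn:inner}
\E\{p_i\nu_t\zeta_t^\top\}=Y^i_t,\qquad \E\{p_i(\nu_t\nu_t^\top-I)\}=-\tilde Q^i_{tt},\qquad t=1,\dots,N.
\end{align}
Moreover, $Y^i_t\Omega_t^\dagger\Omega_t=Y^i_t$, since $\zeta_t\in\range\Omega_t$ almost surely. By the orthogonality just noted, the payment formula in~\eqref{eqn:optimal} also satisfies~\eqref{eqn:inner}, in whichever mechanism it is evaluated. Its variance in both is
\begin{align} \label{eqn:variance}
\sum_{t=1}^N\Big(\tr(Y^i_t\Omega_t^\dagger Y^{i\top}_t)+\tfrac12\|\tilde Q^i_{tt}\|_F^2\Big).
\end{align}

There are two consequences. First, the quadratic mechanism has the same moments as the original one. By Propositions~\ref{prop:nec} and~\ref{prop:suff}, it implements $a^*$ against $\mathcal{S}$. Second, evaluated in the original mechanism, the formula is, up to a constant, the orthogonal projection of $p_i$ onto the span of the above entries. Hence~\eqref{eqn:variance} does not exceed the original variance of $p_i$. The projection is linear, so the same holds for every linear combination of the payments. This is the stated order of the covariance matrices. The constants $\delta_i$ are chosen to match the means.
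\end{IEEEproof}

\begin{corollary} \label{cor:sdp}
There is an individually rational mechanism that implements $a^*$ against $\mathcal{S}$ with $J\leq\bar J$ and $\Var(p_i)\leq V_i$ for all $i$ if and only if the following semidefinite program is feasible. The variables are a causal $K$, symmetric matrices $U$, $Q^i$, and $\Xi^i_t$, and matrices $X^i$. The constraints are the incentive conditions and, for all $i$ and $t$,
\begin{align*}
\Omega\succeq0,\qquad J(K,U)\leq\bar J,\qquad
\begin{bmatrix}\Xi^i_t&Y^i_t\\Y^{i\top}_t&\Omega_t\end{bmatrix}\succeq0,\qquad
\sum_{\tau=1}^N\Big(\tr\Xi^i_\tau+\tfrac12\|\tilde Q^i_{\tau\tau}\|_F^2\Big)\leq V_i.
\end{align*}
In that case, \eqref{eqn:optimal} meets these bounds with the expected budget $f(a^*)$.
\end{corollary}

\begin{IEEEproof}
Given a mechanism, take $K$, $U$, $Q^i$, and $X^i$ as in Proposition~\ref{prop:main}, and put $\Xi^i_t=Y^i_t\Omega_t^\dagger Y^{i\top}_t$. Conversely, for a feasible point, the Schur complement lemma gives $Y^i_t\Omega_t^\dagger\Omega_t=Y^i_t$ and $\Xi^i_t\succeq Y^i_t\Omega_t^\dagger Y^{i\top}_t$. The mechanism~\eqref{eqn:optimal} then satisfies~\eqref{eqn:inner}, and has the loss~\eqref{eqn:loss} and the variances~\eqref{eqn:variance}. It implements $a^*$ by Proposition~\ref{prop:suff}. Choose each $\delta_i$ so that the pay-off of sensor $i$ is zero.
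\end{IEEEproof}

The size of this program is polynomial in $n$, $N$, $|\mathcal{S}|$, and the dimensions of $y$ and $u$. If the variances are unconstrained, any linear controller can be used, together with an arbitrarily weak watermark.

\begin{corollary} \label{cor:any}
A schedule $a^*$ can be implemented against $\mathcal{S}$ if and only if the incentive conditions have a solution. In that case, it is implemented by a quadratic mechanism with any prescribed causal $K$ and any prescribed $\Psi\succ0$.
\end{corollary}

\begin{IEEEproof}
Necessity is Proposition~\ref{prop:nec}. For sufficiency, take $F^i=(X^i+Q^iWK^\top)\Psi^{-1}$ in Proposition~\ref{prop:suff}.
\end{IEEEproof}

For the grand coalition, solvability has a simple meaning. Let $G_t$ and $D_t$ consist of the rows of $G$ and $D$ up to time $t$. Define
\begin{align*}
\Sigma_t(a)=D_tD_t^\top+\diag(1/a_j)_{t(j)\leq t},\qquad \mathcal{I}_t(a)=G_t^\top\Sigma_t(a)^{-1}G_t.
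\end{align*}
The matrix $\mathcal{I}_t(a)$ is the Fisher information that the measurements up to time $t$ carry about the \emph{inputs}.

\begin{proposition} \label{prop:which}
A schedule $a^*$ can be implemented against the grand coalition if and only if there are matrices $\Gamma_1,\dots,\Gamma_N\succeq0$ such that $a^*$ maximizes
\begin{align} \label{eqn:info}
\sum_{t=1}^N\tr\big(\Gamma_t\mathcal{I}_t(a)\big)-f(a)
\end{align}
over all schedules.
\end{proposition}

\begin{IEEEproof}
Write $\Sigma_t=\Sigma_t(a^*)$. Call a symmetric matrix $Q$ \emph{verifiable} if, for every $j$, the vector $\Sigma Q\iota_j$ truncated at time $t(j)$ lies in $\range G_{t(j)}$. For the grand coalition, \eqref{eqn:c3} has a solution $X$ exactly when $Q$ is verifiable. The verifiable matrices form a linear space. Let $\mathcal{L}_t$ be the space of vectors $\Sigma_t^{-1}G_tb$, with $b$ arbitrary, padded with zeros after time $t$.

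If $\ell\in\mathcal{L}_t$, then $\ell\ell^\top$ is verifiable. Indeed, $\Sigma\ell\ell^\top\iota_j$ is zero for $t(j)>t$, and otherwise its truncation is $\ell_jG_{t(j)}b$. Conversely, let $Q\succeq0$ be non-zero and verifiable, and let $j$ be the last index with $Q_{jj}>0$. The vector $\ell=Q\iota_j/\sqrt{Q_{jj}}$ vanishes after index $j$, so verifiability gives $\ell\in\mathcal{L}_{t(j)}$. The matrix $Q-\ell\ell^\top$ is positive semidefinite, verifiable, and of lower rank. By induction, the verifiable positive semidefinite matrices are exactly
\begin{align} \label{eqn:Qform}
Q=2\sum_{t=1}^N\Sigma_t^{-1}G_t\Gamma_tG_t^\top\Sigma_t^{-1},\qquad\Gamma_t\succeq0,
\end{align}
where each term is padded with zeros.

For such a matrix, $Q_{jj}/(2a_j^{*2})$ is the derivative of $\sum_t\tr(\Gamma_t\mathcal{I}_t(a))$ with respect to $a_j$ at $a^*$. Hence~\eqref{eqn:c2} is the first-order condition for maximizing~\eqref{eqn:info}. That condition is necessary and sufficient, because~\eqref{eqn:info} is concave. To see the concavity, note that
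\begin{align*}
b^\top\mathcal{I}_t(a)b=\min_{w'}\Big[\|w'\|^2+\sum_{t(j)\leq t}a_j(Gb-Dw')_j^2\Big]
\end{align*}
is a minimum of affine functions of $a$. The claim now follows from Corollary~\ref{cor:any}.
\end{IEEEproof}

In particular, a planner without actuation, for which $G=0$, can obtain from the grand coalition only a schedule that minimizes $f$. In general, the planner wants information about the disturbances but can pay only for information about the inputs. The next result shows that this costs arbitrarily little when the inputs can imitate the disturbances.

Some standard facts are needed. Factor $H^\top H=\Delta^\top\Delta$ with $\Delta$ lower triangular, and let $L_t$ be the block row of $\Delta^{-\top}H^\top H_0$ belonging to time $t$. Completing the square gives, for a constant $c_0$,
\begin{align} \label{eqn:square}
J=c_0+\sum_{t=0}^N\E\{\|(\Delta u)_t+L_tw\|^2\}.
\end{align}
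Both $\Delta$ and its inverse are causal. With truthful reports and the schedule $a$, the least loss is therefore
\begin{align} \label{eqn:Jopt}
J^\circ(a)=c_0+\sum_{t=0}^N\tr\big(L_tP_t(a)L_t^\top\big),\qquad P_t(a)=I-D_t^\top\Sigma_t(a)^{-1}D_t,
\end{align}
with $P_0=I$. It is attained by $(\Delta u)_t=-L_t\E\{w\,|\,\nu_1,\dots,\nu_t\}$. For $a=a^*$, write this controller as $u=K^\circ\nu$. By orthogonality, every mechanism satisfies, under compliance,
\begin{align} \label{eqn:excess}
J-J^\circ(a^*)=\E\{\|H(u-K^\circ\nu)\|^2\}.
\end{align}

\begin{proposition}[Least Total Cost] \label{prop:firstbest}
Let $a^*$ minimize $J^\circ(a)+f(a)$, and let $C^*$ be the minimum. Under any mechanism, any behaviour of the sensors that gives them non-negative pay-offs has $J+\sum_i\E\{p_i\}\geq C^*$. If $\range D\subseteq\range G$, then for every $\epsilon>0$ an individually rational quadratic mechanism implements $a^*$ against the family of all coalitions with $J+\sum_i\E\{p_i\}\leq C^*+\epsilon$.
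\end{proposition}

\begin{IEEEproof}
The lower bound uses the classical fact that adapting the precisions does not help~\cite{meier}. Condition on the seed, the sensors' randomization, and all measurements up to time $t$. These determine the efforts and inputs up to that time. As in the proof of Proposition~\ref{prop:identity}, the conditional density of $w$ is Gaussian. Its covariance is $P_t(a)$, evaluated at the realized efforts. Thus~\eqref{eqn:square} gives $J\geq\E\{J^\circ(a)\}$. Non-negative pay-offs give $\sum_i\E\{p_i\}\geq\E\{f(a)\}$, and the bound follows.

Now let $D=G\Theta$. By~\eqref{eqn:Jopt}, $J^\circ(a)$ equals a constant minus $\sum_t\tr(\Gamma_t\mathcal{I}_t(a))$, with $\Gamma_t=\Theta L_t^\top L_t\Theta^\top$. Hence $a^*$ maximizes~\eqref{eqn:info}. By the proof of Proposition~\ref{prop:which}, the matrix $Q$ in~\eqref{eqn:Qform} and some $X$ satisfy the incentive conditions for the grand coalition.

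It remains to divide this contract among the sensors. Let $\Pi^i$ be the diagonal projection onto $\M_i$, and put
\begin{align*}
Q^i=\tfrac12(\Pi^iQ+Q\Pi^i),\qquad X^i=\Pi^i(X-QD\Theta^\top)+Q^iD\Theta^\top.
\end{align*}
For every $S$, $Q^S_{SS}=Q_{SS}$, so~\eqref{eqn:c1} and~\eqref{eqn:c2} hold. Since $D\Theta^\top G^\top=\Sigma-R$,
\begin{align*}
X^SG^\top-Q^S\Sigma=\Pi^S(XG^\top-Q\Sigma)+(\Pi^SQ-Q^S)R.
\end{align*}
The last term vanishes on $\M_S\times\M_S$, because $R$ is diagonal. Thus~\eqref{eqn:c3} holds as well. Apply Corollary~\ref{cor:any} with $K=K^\circ$ and $\Psi=\epsilon I/\tr(H^\top H)$, and choose the $\delta_i$ to make all pay-offs zero. By~\eqref{eqn:excess}, the total cost is $C^*+\epsilon$.
\end{IEEEproof}

The range condition holds for $x_{t+1}=A_tx_t+B_t(u_t+d_t')$ with $x_0=0$, whatever the sensors measure and however few actuators there are.

\begin{remark}[Ties]
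Definition~\ref{def:impl} resolves ties in favour of compliance. If the costs are strictly convex, ties are harmless in the mechanism just constructed. By~\eqref{eqn:payoff}, a deviation that does not lower the coalition's pay-off has $a=a^*$ and $(r-y)^\top Q(r-y)=0$ almost surely. Here~\eqref{eqn:Qform} equals $2(HK^\circ W^{-1})^\top(HK^\circ W^{-1})$. Hence $K^\circ W^{-1}(r-y)=0$, and the inputs are the same as under compliance.
\end{remark}

A notable feature of the contract in~\cite{farokhi} is that the efforts are dominant strategies. For right-invertible plants, this can be retained even though the reports may be forged.

\begin{proposition} \label{prop:dominant}
Suppose that $G$ has full row rank. For every $a^*$ and $\epsilon>0$, there is a mechanism with $J\leq J^\circ(a^*)+\epsilon$ under compliance and the following property. Whatever causal strategy the sensors jointly follow, a sensor that complies has pay-off zero, and no sensor whose own $r_j-y_j$ are square integrable has a positive pay-off. Conversely, if $G$ does not have full row rank, then for some linear costs with positive slopes, some schedule cannot be implemented against the grand coalition.
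\end{proposition}

\begin{IEEEproof}
Draw a zero-mean Gaussian $e$, with covariance proportional to $\theta>0$, such that $Ge\sim\mathcal{N}(0,\theta\Sigma)$. Put $\check r=z+Ge$, and use
\begin{align*}
u=e+K^\circ W^{-1}\check r,\qquad
p_i=\delta_i+\sum_{j\in\M_i}q_j\Big[(1+\theta^{-1})(Ge)_j\check r_j-\tfrac12\check r_j^2\Big],\qquad q_j=2a_j^{*2}f_j'(a_j^*)\geq0.
\end{align*}
By~\eqref{eqn:excess}, the excess loss is proportional to $\theta$, so it can be made less than $\epsilon$. The vector $\check r=(I+GK^\circ W^{-1})^{-1}r$ is a causal function of the reports alone. As in Proposition~\ref{prop:suff}, the sensors jointly observe the equivalent of $\check y=\check r-(r-y)=s+v$, where $s=Ge+Dw$. For $a=a^*$,
\begin{align*}
\E\{(1+\theta^{-1})Ge\,\check y^\top\}=(1+\theta)\Sigma=\E\{\check y\check y^\top\}.
\end{align*}
Apply Proposition~\ref{prop:identity} to the grand coalition with $Q=q_j\iota_j\iota_j^\top$ and $\xi=(1+\theta^{-1})QGe$. The entries of $\check r$ other than the $j$-th play no role there and can be replaced by zero. It follows that, under any joint strategy, the pay-off of sensor $i$ is a constant plus
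\begin{align*}
\sum_{j\in\M_i}\E\big\{f_j'(a_j^*)a_j-f_j(a_j)-\tfrac12q_j(\check r_j-s_j-\mu_j)^2\big\}.
\end{align*}
If sensor $i$ complies, then $a_j=a_j^*$ and $\check r_j=s_j+\mu_j$ for $j\in\M_i$, whatever the others do. Each term then takes its largest possible value. Choose $\delta_i$ so that the resulting pay-off is zero.

For the converse, suppose that every interior schedule can be implemented for all positive slopes, and fix one such schedule. The diagonals of the matrices~\eqref{eqn:Qform} form the convex cone generated by the vectors $(\ell_j^2)_{j\in\M}$ with $\ell\in\bigcup_t\mathcal{L}_t$ and $\|\ell\|=1$. These generators form a compact subset of the unit simplex, so the cone is closed. By~\eqref{eqn:c2}, it contains all positive vectors, and hence each $\iota_j$. The only positive semidefinite matrix with diagonal $\iota_j$ is $\iota_j\iota_j^\top$. Thus $\Sigma\iota_j$, truncated at time $t(j)$, lies in $\range G_{t(j)}$. Subtracting this relation for two schedules that differ only in $a_j^*$ shows that $\range G$ contains a vector that agrees with $\iota_j$ up to time $t(j)$. These vectors form a triangular matrix with unit diagonal, so $G$ has full row rank.
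\end{IEEEproof}

The excess loss in the last two propositions can be made arbitrarily small, but only by raising the stakes. The exact rate of exchange is identified last. With $\|\cdot\|_*$ denoting the sum of the singular values, define
\begin{align} \label{eqn:kappa}
\kappa=\min_{Q\succeq0,\,Z}\|ZH^\top\|_*\quad\text{subject to}\quad
\begin{cases}
Q_{jj}/(2a_j^{*2})\in\partial f_j(a_j^*)&\text{for all }j,\\
\big(ZG^\top-\tilde Q(W+GK^\circ)^\top\big)_{jk}=0&\text{for }t(k)\leq t(j).
\end{cases}
\end{align}

\begin{proposition}[Fundamental Loss--Variance Limit] \label{prop:limit}
Suppose that $a^*$ does not minimize $f$ and can be implemented against the grand coalition. Then the minimum in~\eqref{eqn:kappa} is attained and $\kappa>0$. Every mechanism that implements $a^*$ against the grand coalition satisfies
\begin{align*}
\big(J-J^\circ(a^*)\big)\,\Var\Big(\sum_ip_i\Big)\geq\kappa^2.
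\end{align*}
For every $\rho>0$ and every feasible $(Q,Z)$ in~\eqref{eqn:kappa}, a quadratic mechanism implements $a^*$ against the grand coalition with
\begin{align*}
J-J^\circ(a^*)=\rho,\qquad\Var\Big(\sum_ip_i\Big)=\|ZH^\top\|_*^2/\rho+\tfrac12\|\tilde Q\|_F^2.
\end{align*}
In particular, the constant $\kappa^2$ is sharp as $\rho\to0$.
\end{proposition}

\begin{IEEEproof}
Call a matrix \emph{strictly upper} if its $(j,k)$ entries vanish for $t(k)\leq t(j)$. This property is preserved by multiplication, on either side, by an upper triangular matrix. If $\tilde X=Z-\tilde QK^{\circ\top}$, then
\begin{align*}
XG^\top-Q\Sigma=W^{-\top}\big(ZG^\top-\tilde Q(W+GK^\circ)^\top\big).
\end{align*}
The constraints in~\eqref{eqn:kappa} are therefore the incentive conditions for the grand coalition, and they are feasible. The matrix $W+GK^\circ$ is lower triangular and invertible. If $Z=0$, the second constraint thus makes the symmetric matrix $\tilde Q$ strictly upper, and hence zero. Consequently, that constraint determines $Q$ linearly from $Z$. As $H$ has full column rank, the sublevel sets of~\eqref{eqn:kappa} are compact, and the minimum is attained. If it were zero, then $Q=0$, and $a^*$ would minimize $f$.

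Given a mechanism, put $p=\sum_ip_i$ and $\hat e=u-K^\circ\nu$. Let $b$ be the vector with the blocks
\begin{align*}
b_t=\E\{p\nu_t\,|\,\omega,\nu_1,\dots,\nu_{t-1}\}.
\end{align*}
It is square integrable by the conditional Cauchy--Schwarz inequality. The variables $\nu_t^\top b_t$ are orthogonal with zero mean, and $\E\{p\nu_t^\top b_t\}=\E\{(\nu_t^\top b_t)^2\}=\E\{\|b_t\|^2\}$. Bessel's inequality gives $\E\{\|b\|^2\}\leq\Var(p)$. Let $Z=\E\{b\hat e^\top\}$. For $\tau<t$,
\begin{align*}
Z_{t\tau}=\E\{p\nu_t\hat e_\tau^\top\}=(\tilde X+\tilde QK^{\circ\top})_{t\tau},
\end{align*}
where $(Q,X)$ are the moments of $p$. By Proposition~\ref{prop:nec}, $(Q,Z)$ is feasible. Using~\eqref{eqn:excess},
\begin{align*}
\kappa\leq\|\E\{b(H\hat e)^\top\}\|_*\leq\E\{\|b\|\,\|H\hat e\|\}\leq\sqrt{\Var(p)\,\big(J-J^\circ(a^*)\big)}.
\end{align*}

Conversely, let $(Q,Z)$ be feasible. Take a compact singular value decomposition $ZH^\top=O_1\Lambda O_2^\top$, and put $\kappa'=\tr\Lambda>0$. The columns of $O_2$ lie in $\range H$. For a standard Gaussian vector $g$, let
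\begin{align*}
e=\sqrt{\rho/\kappa'}\,H^\dagger O_2\Lambda^{1/2}g,\qquad b=\sqrt{\kappa'/\rho}\,O_1\Lambda^{1/2}g.
\end{align*}
Then $b$ is a linear function of $e$, and $\E\{be^\top\}=Z$. Use $u=K^\circ\nu+e$ and the total payment $\delta+\nu^\top b-\frac12z^\top Qz$, shared equally up to constants. This quadratic mechanism has $\tilde X=Z-\tilde QK^{\circ\top}$, so it implements $a^*$ by Proposition~\ref{prop:suff}. Its excess loss is $\E\{\|He\|^2\}=\rho$. The variance of its total payment is $\E\{\|b\|^2\}+\frac12\|\tilde Q\|_F^2$, and $\E\{\|b\|^2\}=\kappa'^2/\rho$.
\end{IEEEproof}

\section{Numerical Example} \label{sec:example}
Consider first a single round. Each of $n$ identical sensors measures $x_1=u_0+d_0$, where $d_0$ has variance $\sigma_d^2$. The common target effort $a^*$ is interior, and $\gamma=a^{*2}f_j'(a^*)$. The family $\mathcal{S}$ partitions the sensors into groups of size $m$. The planner uses the input power $\E\{u_0^2\}=\psi>0$.

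Fix a group $S$. Let $\bar y$ be its average report, and let $\hat y$ be the conditional mean of $\bar y$, under compliance, given $u_0$ and the reports of the other groups. Then $\bar y-\hat y=\sigma^2\sum_{j\in\M_S}(\Sigma^{-1}z)_j$ is Gaussian with variance $\sigma^2$ and is independent of $\hat y$. Here
\begin{align*}
\sigma^2=\frac{1}{ma^*}+\frac{1}{\sigma_d^{-2}+(n-m)a^*},\qquad
\E\{\hat y^2\}=\psi+\sigma_d^2+\frac{1}{ma^*}-\sigma^2.
\end{align*}
A vector $q$ supported on the group and summing to zero has $G^\top q=0$ and $\Sigma q=q/a^*$. Thus~\eqref{eqn:c3} forces $Q^S_{SS}q_S=0$. By~\eqref{eqn:c2}, every entry of $Q^S_{SS}$ then equals $2\gamma$. With $\alpha=(\bar y-\hat y)/\sigma$, equations~\eqref{eqn:moments} and~\eqref{eqn:foc} give
\begin{align*}
\E\{p^S(\alpha^2-1)\}=-2\gamma m^2\sigma^2,\qquad\E\{p^S\alpha\hat y\}=2\gamma m^2\sigma^3.
\end{align*}
By Bessel's inequality, every implementing mechanism has
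\begin{align*}
\Var(p^S)\geq2\gamma^2m^4\sigma^4\bigg(1+\frac{2\sigma^2}{\E\{\hat y^2\}}\bigg).
\end{align*}
Equality holds for $u_0\sim\mathcal{N}(0,\psi)$ and the contract
\begin{align*}
p^S=\delta-\gamma m^2(\bar y-\hat y)^2+\frac{2\gamma m^2\sigma^2}{\E\{\hat y^2\}}(\bar y-\hat y)\hat y,
\end{align*}
which has the required $Q^S_{SS}$ and a gradient that is uncorrelated with the group's measurements. It therefore satisfies the incentive conditions.

For $m=1<n$ and $\sigma_d\to\infty$, the last term vanishes and $\hat y$ becomes the average of the other reports. This is the contract of~\cite{farokhi}, which is thus the diffuse-prior limit of the minimum-variance contract. For $n=10$, $a^*=\gamma=\sigma_d=1$, and $\psi=0.1$, the least standard deviation of $p^S/m$ is approximately $2.8$, $2.6$, $3.5$, and $74.6$ for $m=1$, $2$, $5$, and $10$. In this example, large coalitions add little risk until no outside report is left.

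Next, consider a feedback loop with one sensor and no peers. Let $x_{t+1}=Ax_t+u_t+d_t$ with $0\leq A<1$ and independent disturbances of unit variance. The measurements are $y_t=x_t+v_t$, the inputs are $u_0,\dots,u_{N-1}$, and $J=\sum_{t=1}^N\E\{x_t^2\}$. Let $f_t(a)=a$, and let the target $a_t^*=1$ be interior. Let $P$ be the positive solution of $P=1+A^2P/(P+1)$. Take $x_0$ independent of the disturbances with variance $P/(P+1)$, so that the Kalman filter is stationary.

Here $H=G$ is invertible. The optimal controller sets the predicted state to zero, so $W+GK^\circ=\sqrt{P+1}\,I$. In~\eqref{eqn:kappa}, this gives $\|ZG^\top\|_*\geq\tr(ZG^\top)=\sqrt{P+1}\tr\tilde Q$, with equality for $ZG^\top=\sqrt{P+1}\,\tilde Q$. Hence
\begin{align*}
\kappa=\sqrt{P+1}\,\min\{\tr(\Sigma Q)\,|\,Q\succeq0,\ Q_{tt}=2\text{ for all }t\}.
\end{align*}
Since $\Sigma=I+G\diag(P,1,\dots,1)G^\top$ and $\|G^{-1}\|\leq1+A$, it follows that
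\begin{align*}
\kappa\geq c_AN,\qquad c_A=2\sqrt{P+1}\,\big(1+(1+A)^{-2}\big).
\end{align*}

For a matching construction, take an integer $\tau\leq N$ and divide the horizon into blocks with lengths between $\tau$ and $2\tau$. For each block, let $\ell$ alternate between $+1$ and $-1$ on the block and vanish elsewhere. Let $Q$ be the sum of the matrices $2\ell\ell^\top$. Summing a geometric series shows that $\ell^\top\Sigma\ell$ is the block length times $1+(1+A)^{-2}$, plus $O(1)$. Thus $\sqrt{P+1}\tr(\Sigma Q)=c_AN(1+O(1/\tau))$. Also, $\|\tilde Q\|_F^2\leq\|\Sigma\|^2\|Q\|_F^2=O(N\tau)$. The constants depend only on $A$.

Allow an excess loss of $\varrho\in(0,1]$ per step, and take $\tau=\lceil\varrho^{-1/2}\rceil$. By Proposition~\ref{prop:limit}, the least payment variance per step is
\begin{align*}
c_A^2/\varrho+O(\varrho^{-1/2}),
\end{align*}
uniformly over all horizons $N\geq\tau$. For $A=1/2$, the ideal loss per step is $P\approx1.13$, and $c_A^2\approx17.8$.

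\section{Conclusions and Future Work} \label{sec:conclusions}
For a known linear Gaussian plant over a finite horizon, and risk-neutral sensors with known convex costs, linear control with a Gaussian watermark and quadratic contracts is an optimal way of implementing a deterministic effort schedule against any family of coalitions. The attainable losses and payment variances are described by a semidefinite program. When the inputs can imitate the disturbances, actuation takes the place of a trusted measurement at an arbitrarily small expected cost, though with a payment variance that grows as this cost shrinks. The contracts are unbounded below, and no bound on $\kappa/N$ that is uniform in the horizon has been shown for general plants. Limited liability, privately known costs, and the best randomized or adaptive effort targets when $\range D\not\subseteq\range G$ are left for future work.

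\end{document}
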